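# Locality without Data Sharing: An Exactly Optimal Local Algorithm for Multi-Agent Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a separable, strongly convex problem with sparse linear constraints, an agent can approximate its part of the solution by collecting all problem data within $k$ hops and solving a truncated problem. Brown, Rossi, Solovey, Wolf and Pavone showed that the error decays like $\lambda^k$, where $\lambda=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\kappa$ is a condition number. We ask how much of this accuracy is owed to the collection of data. In the worst case, none of it is. For the class of problems whose dual Hessian has spectrum in $[\sigma_-^2,\sigma_+^2]$, the best error achievable in $k$ rounds with unrestricted messages is exactly $(1/\sigma_-+1/\sigma_+)\lambda^k$ times the initial constraint violation. One algorithm attains this value for every $k$, on non-quadratic costs, with each agent sending one number per constraint per round. Its guarantee covers the Euclidean error of the whole network. In that norm, truncation has worst-case rate exactly $\lambda\sqrt g$ on networks of growth rate $g$, and can diverge.

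## I. Introduction

In task allocation and load sharing, each agent needs only its own component of the optimal decision. Brown et al. [1] turned this observation into an algorithm, which we call *truncation*. Costs and constraints are flooded for $k$ rounds, and each agent then solves the part of the problem it has seen. Their analysis builds on the sensitivity theory of Rebeschini and Tatikonda [2]. Related decay estimates hold for graph-structured nonlinear programs [3], and go back to Demko, Moss and Smith [4] for linear systems. Truncation requires agents to disclose their costs, and its messages may grow exponentially with $k$. How to use locality without collecting data is left open in [1].

The rate found in [1] suggests that collecting data has real value. On quadratic problems, $\lambda$ is the rate of Polyak's heavy-ball method [5], which needs only short messages. On non-quadratic problems that method can fail to converge [6], yet truncation retains the rate $\lambda$.

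Accelerated methods for consensus and affine constraints do achieve a square-root dependence on the conditioning, and their iteration counts are optimal up to constant factors [7]–[10]. The best explicit rate we know of for the present class is $1-1/\sqrt\kappa$. It is obtained by applying the triple momentum method [11], or its composite version [12], to the dual problem. This rate cannot be improved by treating the dual function as a black box. Drori and Taylor [13, Corollary 3] showed that, in high dimension, $k$ deterministic gradient queries leave a worst-case relative distance of at least $\kappa^{-1/4}(1-1/\sqrt\kappa)^k$. Since $\lambda\approx1-2/\sqrt\kappa$, these results leave open whether sharing data halves the number of rounds.

Our approach uses Peaceman–Rachford splitting [14], whose sharp contraction factor is due to Giselsson and Boyd [15]. See [16] for recent refinements that move quadratic terms between the two functions. Applied directly, the splitting requires a network-wide linear solve at every step. To avoid this, we adapt a device of O'Connor and Vandenberghe [17], who complete a linear map to an isometry in order to relate primal-dual methods to splitting. Our completion uses both ends of the spectrum, so that it loses no conditioning. Our lower bound follows the spirit of Nemirovsky's exact bounds for linear equations [18].

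*Statement of Contribution.* We determine the minimax error of $k$-round algorithms, including the constant, for every $k\ge1$. The upper bound is attained by a heavy-ball price update in which each agent passes its response through a one-dimensional filter. It allows inequality constraints and nonsmooth agents. The lower bound already holds for one agent in a quadratic problem on a path. Thus non-quadratic costs, short messages, and summing the errors of all agents together cost nothing in the worst case. We also obtain the sharp constant for decay of sensitivity, and the exact Euclidean rate of truncation.

*Organization.* Section II fixes notation. Section III states the results and the algorithm. Section IV contains the proofs, Section V gives two examples, and Section VI concludes.

## II. Notation and Assumptions

We consider $N$ agents and $M$ constraints:

$$
\min_{x\in\mathbb R^N}\ f(x)=\sum_i f_i(x_i)\quad\text{s.t.}\quad (Ax)_c=b_c\ \ (c\notin\mathcal I),\qquad (Ax)_c\ge b_c\ \ (c\in\mathcal I). \tag{1}
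$$

The setting of [1] has $\mathcal I=\emptyset$. We write $a_i$ for the $i$th column of $A$, and call agent $i$ a *member* of constraint $c$ if $A_{ci}\ne0$. The graph $G_{\rm dec}$ joins members of a common constraint. Its ball of radius $k$ around $i$ is $\mathcal N_k(i)$, and $V(k)=\max_i|\mathcal N_k(i)|$.

Each $f_i$ is closed, proper, $\mu_i$-strongly convex and $L_i$-smooth, with $0<\mu_i\le L_i\le\infty$. The value $L_i=\infty$ imposes no smoothness and allows $f_i$ to encode an interval constraint. Put

$$
\alpha_i=1/L_i,\qquad \beta_i=1/\mu_i,\qquad \delta_i=\beta_i-\alpha_i,
$$

and let $\alpha,\beta,\delta$ be the corresponding diagonal matrices. Errors are measured by $\|x\|_\mu^2=\sum_i\mu_ix_i^2$, which is unaffected by a change of units at any agent.

**Definition II.1.** For $0<\sigma_-<\sigma_+$, the class $\mathcal P(\sigma_-,\sigma_+)$ consists of the problems (1) with

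$$
A\alpha A^T\succeq\sigma_-^2I,\qquad A\beta A^T\preceq\sigma_+^2I. \tag{2}
$$

We set

$$
s=\frac{\sigma_+}{\sigma_-},\qquad \kappa=s^2,\qquad \lambda=\frac{s-1}{s+1},\qquad C_*=\frac1{\sigma_-}+\frac1{\sigma_+}.
$$

For twice differentiable costs with $\mu_i=\inf f_i''$ and $L_i=\sup f_i''$, condition (2) says exactly that $A\nabla^2f(x)^{-1}A^T$ has spectrum in $[\sigma_-^2,\sigma_+^2]$ for every $x$. Hence $\lambda$ is the locality of this class in the sense of [1].

The *best response* of agent $i$ to a price $p$ is $X_i(p)=\arg\min_x\{f_i(x)-px\}$. Its difference quotients lie in $[\alpha_i,\beta_i]$. We write $X$ for the coordinatewise map.

Let $Y=\{y\in\mathbb R^M: y_c\ge0\text{ for }c\in\mathcal I\}$, and let $P_Y$ be the projection onto $Y$. The dual objective $\sum_if_i^*(a_i^Ty)-b^Ty$ has gradient $AX(A^Ty)-b$ and is $\sigma_-^2$-strongly convex. Its unique minimizer $y^*$ on $Y$ gives the solution of (1):

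$$
x^*=X(A^Ty^*),\qquad (Ax^*-b)^T(y-y^*)\ge0\quad\text{for all }y\in Y. \tag{3}
$$

The unconstrained minimizer is $x_{UC}=X(0)$. We put $r_0=b-Ax_{UC}$ and $r=P_Yr_0$, so that $r$ is the constraint violation of $x_{UC}$.

## III. Limits of Locality, and an Algorithm That Attains Them

### A. Problem Statement

Agent $i$ initially knows $f_i,\mu_i,L_i,a_i$, the numbers $\sigma_\pm$, and the types and right-hand sides of its own constraints. In each round it communicates with its neighbors in $G_{\rm dec}$. A *$k$-round algorithm* is any rule, possibly randomized, in which the output of agent $i$ depends only on the initial knowledge of the agents in $\mathcal N_k(i)$. Message size and computation are unrestricted.

Truncation at radius $k$ retains the constraints whose members all lie in $\mathcal N_k(i)$. Agent $i$ solves the resulting problem and keeps its own coordinate $\hat x_i^{(k)}$.

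We seek the smallest error, relative to $\|r\|_2$, that a $k$-round algorithm can guarantee on $\mathcal P(\sigma_-,\sigma_+)$. We also ask what must be communicated to achieve it.

### B. Limits of Locality

**Theorem III.1 (Locality without data sharing).** On every problem in $\mathcal P(\sigma_-,\sigma_+)$, the output $x^k$ of Algorithm 1 after $k\ge1$ rounds satisfies

$$
\|x^k-x^*\|_\mu\le C_*\lambda^k\|r\|_2 .
$$

*Proof sketch.* We embed the prices isometrically in a larger space, where Algorithm 1 becomes Peaceman–Rachford splitting. Its residual contracts by $\lambda$ in each round. A quadratic identity converts the residual into the primal error without loss.

**Theorem III.2 (Optimality).** For every $k\ge1$ and $\epsilon>0$, there are two equality-constrained quadratic problems in $\mathcal P(\sigma_-,\sigma_+)$ with the following properties. They share $A$ and $b$, their graph is a path, $\mu_i=L_i=1$, and $\|r\|_2=1$. Every $k$-round algorithm, even one given all of $A$ and $b$, has expected error at least $C_*\lambda^k-\epsilon$ at the first agent on one of them.

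*Proof sketch.* We construct a bidiagonal matrix with singular values in $[\sigma_-,\sigma_+]$ whose inverse has corner entry $C_*\lambda^k$, and hide a sign at the far end of the path.

The minimax error is therefore exactly $C_*\lambda^k\|r\|_2$. The same constant governs sensitivity to the constraint vector.

**Corollary III.3 (Sharp decay of sensitivity).** Consider a problem in $\mathcal P(\sigma_-,\sigma_+)$ with $\mathcal I=\emptyset$, and a set $S$ of agents. Suppose that all members of constraints in $\operatorname{supp}(\Delta)$ are at distance at least $k\ge1$ from $S$. Then

$$
\big\|[x^*(b+\Delta)-x^*(b)]_S\big\|_\mu\le C_*\lambda^k\|\Delta\|_2 .
$$

Equality is attained for every $k$, with $\Delta\neq0$.

The guarantee for truncation in [1] concerns one coordinate at a time. Different agents solve different sub-problems, and the next theorem shows how far their errors can accumulate.

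**Theorem III.4 (Euclidean rate of truncation).** Let $\mathcal I=\emptyset$.

(a) On every problem in $\mathcal P(\sigma_-,\sigma_+)$, for $k\ge2$,

$$
\|\hat x^{(k)}-x^*\|_\mu\le\kappa\, C_*\lambda^{k-1}\sqrt{V(k+1)}\;\|r\|_2 .
$$

(b) Let $g>1$ and $g^k\ge2$. Some problem in $\mathcal P(\sigma_-,\sigma_+)$ with $f(x)=\frac12\|x\|_2^2$ and $r\neq0$ has $V(j)\le6(j+1)^2g^j$ for all $j$, and

$$
\|\hat x^{(k)}-x^*\|_2\ge\frac{1-\lambda^2}{2(\sigma_-+\sigma_+)}\,(\lambda\sqrt g)^k\,\|r\|_2 .
$$

*Proof sketch.* Part (a) follows from Corollary III.3 by counting how often each constraint is cut. In part (b), the constraints compute a Hadamard transform. The neighborhoods retain the positive terms of each row and discard the negative terms that should cancel them.

### C. Algorithmic Implications

The agents first divide $A$ and $b$ by $\sigma_-$, so that $\sigma_-=1$ and $\sigma_+=s$. Agent $i$ then isolates the nonlinear part of its best response:

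$$
\varphi_i(p)=\frac{X_i(p)-X_i(0)-\alpha_ip}{\delta_i},
$$

with $\varphi_i=0$ if $\delta_i=0$. This function is nondecreasing and $1$-Lipschitz, and $\varphi_i(0)=0$. Each member of constraint $c$ keeps identical copies of three numbers $t_c,y_c,w_c$.

**Algorithm 1: Heavy ball with filtered responses** (agent $i$, with $c$ ranging over its constraints).

Set $p_i^0=0$ and $w_c^0=0$. In round $k=1,2,\dots$:

1. Form the bid $q_i^k=X_i(p_i^{k-1})+\alpha_i\,(a_i^Tw^{k-1}-p_i^{k-1})$.
2. Send $A_{ci}q_i^k$ to the members of $c$, and compute $d_c^k=b_c-\sum_jA_{cj}q_j^k$.
3. Set $t_c^1=d_c^1/s$. For $k\ge2$, set
$$t_c^k=\lambda(2y_c^{k-1}-t_c^{k-1})+(1-\lambda)(w_c^{k-1}+d_c^k).$$
4. Set $y_c^k=\max(t_c^k,0)$ if $c\in\mathcal I$, and $y_c^k=t_c^k$ otherwise. Set $w_c^k=\lambda w_c^{k-1}+(1-\lambda)y_c^k$.
5. Let $p_i^k$ solve
$$p_i^k+(s-1)\varphi_i(p_i^k)=(1+\lambda)a_i^Ty^k-\lambda p_i^{k-1}+(s-1)\varphi_i(p_i^{k-1}).$$
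6. Output $x_i^k=X_i(a_i^Ty^k)$.

The left side of Step 5 has difference quotients in $[1,s]$. Its solution is unique and can be found privately by bisection. The only information an agent uses about others is the sum in Step 2.

When $\mathcal I=\emptyset$, eliminating $t$ and $y$ gives, for $k\ge2$,

$$
w^k=w^{k-1}+\lambda^2(w^{k-1}-w^{k-2})+\frac4{(s+1)^2}\,(b-Aq^k).
$$

This is the heavy-ball update with Polyak's parameters. An agent with $\mu_i=L_i$ bids its ordinary best response to $a_i^Tw^{k-1}$. For the other agents, Steps 1 and 5 modify the bid, and this restores global convergence at Polyak's rate.

### D. Discussion

Since $\ln(1/\lambda)\ge2/\sqrt\kappa$, error $\epsilon$ is reached once

$$
k\ge\tfrac12\sqrt\kappa\,\ln\frac{C_*\|r\|_2}{\epsilon}.
$$

For large $\kappa$, this is half the number of rounds per digit required by the rate $1-1/\sqrt\kappa$. There is no conflict with [13], because Step 5 is not a gradient query to the dual function.

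With common moduli $\mu$ and $L$, we may take $\sigma_-=\sigma_{\min}(A)/\sqrt L$ and $\sigma_+=\sigma_{\max}(A)/\sqrt\mu$. Theorem III.1 then reads

$$
\|x^k-x^*\|_2\le\left(\frac{\sqrt{L/\mu}}{\sigma_{\min}(A)}+\frac1{\sigma_{\max}(A)}\right)\lambda^k\|r\|_2 .
$$

This prefactor is smaller than the single-coordinate prefactor of [1] by a factor of at least $2\sigma_{\max}(A)/\sigma_{\min}(A)$.

Theorem III.4 identifies a threshold at $g=\lambda^{-2}$, which is below $1.5$ when $\kappa=100$. Above it, the worst-case Euclidean error of truncation grows exponentially with $k$. In part (b) we have $\|x^*\|_2\le\|r\|_2/\sigma_-$, so $f(\hat x^{(k)})/f(x^*)$ also grows exponentially. The remark in [1, Section III-C] that the approximation never costs more than the optimum thus holds for each relaxed problem, but fails for the assembled vector. Divergence of local estimates is familiar from Gaussian belief propagation [19]. Here it occurs for every $\kappa>1$, although each agent solves a valid relaxation exactly.

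Our optimality claim is a worst-case statement over a class. For an individual problem, [1] uses the supremum of the pointwise condition numbers. This can be smaller than $\sigma_+^2/\sigma_-^2$, even for the best $\sigma_\pm$, and we do not claim the smaller rate. The two agree for quadratic costs, and for two disjoint copies of any problem in [1]. Truncation can also be much better on particular instances, since it ignores row scaling and is exact once $k$ reaches the diameter. Finally, not transmitting $f_i$ is weaker than a formal privacy guarantee.

## IV. Proofs of Main Results

Section IV-A identifies Algorithm 1 with a splitting iteration on a lifted space. Section IV-B proves two estimates for that iteration, and Section IV-C combines them. Sections IV-D and IV-E treat the lower bound and truncation. In Sections IV-A and IV-B we assume $\sigma_-=1$ and $\sigma_+=s$, and write $D=s^2-1$.

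### A. Relating the algorithm to a lifted problem

By (2), the matrices $Q_-=A\alpha A^T-I$ and $Q_+=s^2I-A\beta A^T$ are positive semidefinite. They satisfy

$$
A\delta A^T+Q_-+Q_+=DI. \tag{4}
$$

On triples $u=(p,w,v)\in\mathbb R^N\times\mathbb R^M\times\mathbb R^M$, define

$$
\langle u,u'\rangle=\frac1D\left(p^T\delta p'+w^TQ_-w'+v^TQ_+v'\right).
$$

We write $\|\cdot\|$ for the associated seminorm. Definiteness will not be needed. Let

$$
By=(A^Ty,y,y),\qquad B^*u=\frac1D(A\delta p+Q_-w+Q_+v).
$$

Then $\langle u,By\rangle=(B^*u)^Ty$. By (4), $B^*B=I$ and $\|By\|=\|y\|_2$. Next, define

$$
F(p,w,v)=(\varphi(p),w,0),\qquad H(u)=u+DF(u)-Br_0 .
$$

Checking each of the three blocks gives

$$
\langle F(u)-F(u'),\,u-u'\rangle\ge\|F(u)-F(u')\|^2. \tag{5}
$$

Since $X(p)=x_{UC}+\alpha p+\delta\varphi(p)$, the map $H$ lifts the dual gradient:

$$
B^*H(By)=A\alpha A^Ty+A\delta\varphi(A^Ty)-r_0=AX(A^Ty)-b. \tag{6}
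$$

For the analysis only, put $v^0=0$ and $v^k=(1+\lambda)y^k-\lambda v^{k-1}$. Let

$$
u^k=(p^k,w^k,v^k),\qquad z_\pm^k=u^k\pm H(u^k)/s .
$$

**Lemma IV.1 (Lifting).** For $k\ge1$,

$$
z_+^k=2By^k-z_-^{k-1},\qquad t^k=B^*z_-^{k-1}.
$$

*Proof.* We first check that

$$
u^k+\lambda u^{k-1}+(s-1)\big(F(u^k)-F(u^{k-1})\big)=(1+\lambda)By^k .
$$

The first block is Step 5. The second is Step 4, because $s-1-\lambda=s\lambda$ and $1+\lambda=s(1-\lambda)$. The third is the definition of $v^k$. Multiplying by $(s+1)/s$ gives the first claim.

The definition of $z_\pm^k$ and Steps 1 and 2 give

$$
z_-^k=\lambda z_+^k-(1-\lambda)\big(DF(u^k)-Br_0\big),
$$

$$
B^*\big(DF(u^k)-Br_0\big)=A\delta\varphi(p^k)+A\alpha A^Tw^k-w^k-r_0=-w^k-d^{k+1}.
$$

Together with the first claim, these yield

$$
B^*z_-^k=\lambda\big(2y^k-B^*z_-^{k-1}\big)+(1-\lambda)(w^k+d^{k+1}). \tag{7}
$$

This is the recursion of Step 3. Since $u^0=0$, we also have $B^*z_-^0=r_0/s=t^1$. The second claim follows by induction. ∎

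### B. Residual and error

Define the residual $\rho^k=u^{k-1}-By^k$. The next lemma is the contraction argument of [15] in our notation.

**Lemma IV.2 (Decay of the residual).** For $k\ge1$, $\|\rho^k\|\le\lambda^{k-1}\|r\|_2/s$.

*Proof.* For any two triples $u,u'$, write $h=u-u'$ and $\zeta=F(u)-F(u')$. The corresponding vectors $z_\pm,z_\pm'$ satisfy

$$
z_--z_-'=\tfrac{s-1}s\big(h-(s+1)\zeta\big),\qquad z_+-z_+'=\tfrac{s+1}s\big(h+(s-1)\zeta\big).
$$

By (5),

$$
\|h+(s-1)\zeta\|^2-\|h-(s+1)\zeta\|^2=4s\langle\zeta,h-\zeta\rangle\ge0 .
$$

Hence $\|z_--z_-'\|\le\lambda\|z_+-z_+'\|$.

The map $R(z)=2BP_Y(B^*z)-z$ is nonexpansive. Indeed, put $\pi=P_Y(B^*z)-P_Y(B^*z')$. Firm nonexpansiveness of $P_Y$ gives

$$
\|R(z)-R(z')\|^2=\|z-z'\|^2-4\big(\pi^TB^*(z-z')-\|\pi\|_2^2\big)\le\|z-z'\|^2 .
$$

By Lemma IV.1, $z_+^k=R(z_-^{k-1})$ and $z_+^k-z_+^{k-1}=-2\rho^k$. Therefore $\|\rho^{k+1}\|\le\lambda\|\rho^k\|$. Finally, $\rho^1=-By^1=-Br/s$. ∎

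The exact constant comes from the following estimate.

**Lemma IV.3 (From residual to error).** For $k\ge1$, $\|x^k-x^*\|_\mu\le(s-1)\|\rho^k\|$.

*Proof.* Write $\theta=s-1$, so that $D=\theta^2+2\theta$. Let $u=u^{k-1}$ and $\rho=\rho^k$, and put

$$
\xi=B(y^k-y^*),\qquad \zeta_0=F(u)-F(By^*),\qquad \zeta_1=F(By^k)-F(By^*).
$$

Applying (5) to the three pairs among $u$, $By^k$ and $By^*$ shows that

$$
I_1=\langle\zeta_1,\xi-\zeta_1\rangle,\qquad I_2=\langle\zeta_0,\xi+\rho-\zeta_0\rangle,\qquad I_3=\langle\zeta_0-\zeta_1,\rho-\zeta_0+\zeta_1\rangle
$$

are nonnegative.

Since $y^k=P_Yt^k$, we have $(t^k-y^k)^T(y^k-y^*)\ge0$. By Lemma IV.1, this says that $\langle s\rho-H(u),\xi\rangle\ge0$. By (3) and (6), also $\langle H(By^*),\xi\rangle\ge0$. We add these and use $H(u)-H(By^*)=\xi+\rho+D\zeta_0$ to obtain

$$
I_4=\langle\theta\rho-\xi-D\zeta_0,\ \xi\rangle\ge0 .
$$

Expanding both sides verifies the identity

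$$
\theta^2\|\rho\|^2-\|\xi\|^2-D\|\zeta_1\|^2
=2\theta I_1+2\theta^2(I_2+I_3)+2I_4+\|\xi-\theta\rho+2\theta\zeta_0-\theta\zeta_1\|^2 .
$$

Thus $\|\xi\|^2+D\|\zeta_1\|^2\le\theta^2\|\rho\|^2$.

It remains to interpret the left side. Let $\pi_i=a_i^T(y^k-y^*)$ and $\nu_i=\varphi_i(a_i^Ty^k)-\varphi_i(a_i^Ty^*)$. Then $\zeta_1=(\nu,\,y^k-y^*,\,0)$. Since $I+Q_-=A\alpha A^T$,

$$
\|\xi\|^2+D\|\zeta_1\|^2=\sum_i(\alpha_i\pi_i^2+\delta_i\nu_i^2).
$$

Now $x_i^k-x_i^*=\alpha_i\pi_i+\delta_i\nu_i$ and $\alpha_i+\delta_i=1/\mu_i$. By Cauchy–Schwarz, $\mu_i(x_i^k-x_i^*)^2\le\alpha_i\pi_i^2+\delta_i\nu_i^2$. Summing over $i$ completes the proof. ∎

### C. Putting it all together

*Proof of Theorem III.1.* For the normalized problem, Lemmas IV.2 and IV.3 give

$$
\|x^k-x^*\|_\mu\le\frac{s-1}s\,\lambda^{k-1}\|r\|_2=\Big(1+\frac1s\Big)\lambda^k\|r\|_2 .
$$

Normalization divided $r$ by $\sigma_-$, and $(1+1/s)/\sigma_-=C_*$. ∎

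*Proof of the inequality in Corollary III.3.* Replace $f(x)$ by $f(x)-y^*(b)^TAx$, and $b$ by $b+\Delta$. The added term is separable and constant on the feasible set. The new problem therefore lies in the same class, has solution $x^*(b+\Delta)$, and has $x_{UC}=x^*(b)$ and $r=\Delta$.

Run Algorithm 1 on it, and let $T$ be the set of members of constraints in $\operatorname{supp}(\Delta)$. We claim that, for every agent at distance at least $j$ from $T$, its value of $p$ and its copies of $t,y,w$ vanish through round $j$. For $j=1$, this holds because $r$ vanishes on the agent's constraints. If the agent is at distance at least $j+1$, all members of its constraints are at distance at least $j$. By induction they bid $x_{UC}$ in round $j+1$, so $d^{j+1}$ vanishes on those constraints. This proves the claim.

Consequently $x^k_S=[x^*(b)]_S$, and Theorem III.1 gives the inequality. ∎

### D. An extremal path

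**Lemma IV.4.** For $k\ge1$, there is an upper bidiagonal matrix $T$, indexed by $0,\dots,k$ and continuous in $\sigma_\pm$, with singular values in $[\sigma_-,\sigma_+]$ and $(T^{-1})_{0k}=C_*\lambda^k$.

*Proof.* Let $\bar\sigma=(\sigma_-+\sigma_+)/2$, so that $\sigma_\pm=\bar\sigma(1\pm\lambda)$. Define $T_\pm$ to have diagonal

$$
\bar\sigma\big(\sqrt{1-\lambda^2},\,1,\dots,1,\,\sqrt{1-\lambda^2}\big)
$$

and superdiagonal $\pm\bar\sigma\lambda(\sqrt2,1,\dots,1,\sqrt2)$. For $k=1$, the single superdiagonal entry is $\pm2\bar\sigma\lambda$. The two matrices are conjugate by $\operatorname{diag}((-1)^j)$, so they have the same singular values.

Let

$$
v_\pm=\left(\sqrt{\frac{1\mp\lambda}{2(1\pm\lambda)}},\ 1,\dots,1,\ \frac1{\sqrt2}\right)^T,
$$

and let $J$ reverse the order of coordinates. Multiplying row by row gives $T_\pm v_\pm=\sigma_\pm Jv_\pm$. Since $T_\pm^T=JT_\pm J$, it follows that $T_\pm^TT_\pm v_\pm=\sigma_\pm^2v_\pm$.

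Both $T_+$ and $T_-^{-1}$ are entrywise nonnegative, and hence so are $T_+^TT_+$ and $(T_-^TT_-)^{-1}$. A positive eigenvector of a nonnegative matrix belongs to its spectral radius. Therefore $\|T_+\|_2=\sigma_+$ and $\|T_-^{-1}\|_2=1/\sigma_-$.

Take $T=T_-$. Back substitution gives

$$
(T^{-1})_{0k}=\frac{2(\bar\sigma\lambda)^k}{\bar\sigma^{k+1}(1-\lambda^2)}=C_*\lambda^k. \qquad ∎
$$

Let $e_j$ denote the standard basis vectors. The choice $A=T$, $f=\frac12\|x\|_2^2$, $\Delta=e_k$ and $S=\{0\}$ gives equality in Corollary III.3.

*Proof of Theorem III.2.* For small $\eta>0$, let $T_\eta$ be the matrix of Lemma IV.4 for the interval $[\sigma_-,(\sigma_+^2-\eta^2)^{1/2}]$. Take agents $0,\dots,k+1$, with $A=[\,T_\eta\ \ \eta e_k\,]$ and $b=0$. The costs are

$$
f_i(x)=\tfrac12x^2\quad(i\le k),\qquad f_{k+1}(x)=\tfrac12(x\pm1/\eta)^2 .
$$

Since $AA^T=T_\eta T_\eta^T+\eta^2e_ke_k^T$, both problems belong to $\mathcal P(\sigma_-,\sigma_+)$. They have $r=\pm e_k$, and their solutions satisfy $x_0^*=\pm\gamma_\eta$, where

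$$
\gamma_\eta=e_0^TT_\eta^T(AA^T)^{-1}e_k\longrightarrow C_*\lambda^k\qquad(\eta\to0).
$$

The problems differ only at agent $k+1$, which lies outside $\mathcal N_k(0)$. The output $Z$ of agent $0$ therefore has the same distribution in both. Since $|Z-\gamma_\eta|+|Z+\gamma_\eta|\ge2\gamma_\eta$, one of the two expected errors is at least $\gamma_\eta$. ∎

### E. Accumulation of truncation errors

*Proof of Theorem III.4(a).* Fix $i$ and let $S=\mathcal N_k(i)$. Let $C$ be the set of retained constraints, and let $\partial_i$ be the set of discarded constraints that have a member in $S$. The problem on all $N$ variables with constraints $C$ belongs to $\mathcal P(\sigma_-,\sigma_+)$. Its solution has $i$th coordinate $\hat x_i^{(k)}$.

By (3), the vector $x'=X(A_C^Ty_C^*)$ solves that problem when its right-hand side is changed to $A_Cx'$. All constraints of agents in $\mathcal N_{k-1}(i)$ are retained, so $x'$ agrees with $x^*$ there. Thus

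$$
\Delta=b_C-A_Cx'=A_C(x^*-x')
$$

is supported on constraints whose members are all at distance at least $k-1$ from $i$.

For $j\in S$ we have $|x_j^*-x_j'|\le\beta_j|(A_{\partial_i}^Ty^*_{\partial_i})_j|$. Two uses of (2) give

$$
\|\Delta\|_2\le\sigma_+\|(x^*-x')_S\|_\mu\le\sigma_+^2\|y^*_{\partial_i}\|_2 .
$$

Corollary III.3 now yields

$$
\sqrt{\mu_i}\,|\hat x_i^{(k)}-x_i^*|\le C_*\lambda^{k-1}\sigma_+^2\|y^*_{\partial_i}\|_2 .
$$

If $c\in\partial_i$, then $i$ is within distance $k+1$ of every member of $c$. Each constraint therefore lies in at most $V(k+1)$ of the sets $\partial_i$. Square and sum over $i$. The result follows from $\|y^*\|_2\le\|r\|_2/\sigma_-^2$, which holds by strong convexity of the dual objective. ∎

*Proof of Theorem III.4(b).* By scaling $A$ and $b$, assume $\sigma_\pm=1\pm\lambda$.

*Construction.* Let $m_\ell=\lfloor\ell\log_2g\rfloor$ and $n=2^{m_k}$. Then $n\ge2$ and $n>g^k/2$. In this proof, $u,v,w$ denote strings in $\{0,1\}^{m_k}$, and arithmetic on bits is modulo two.

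For $0\le\ell<k$, block $\ell$ consists of positions $m_\ell+1,\dots,m_{\ell+1}$, and may be empty. Write $u\sim_\ell v$ if the strings agree outside this block, and write $u\cdot_\ell v$ for their inner product on it. Let $U_\ell$ be the orthogonal Hadamard transform on block $\ell$:

$$
(U_\ell)_{uv}=2^{-(m_{\ell+1}-m_\ell)/2}(-1)^{u\cdot_\ell v}\,\mathbf 1\{u\sim_\ell v\}.
$$

The product $U_0\cdots U_{k-1}$ has entries $n^{-1/2}(-1)^{u\cdot v}$.

There are *main* agents $x_{\ell,u}$ in layers $0\le\ell\le k$. There are also *auxiliary* agents $z_{\ell,u,\pi}$ in layers $1\le\ell\le k$, where $\pi\in\{0,1\}$. Abbreviate

$$
Z_{\ell,u,\pi}=\sum_{v\sim_\ell u}z_{\ell+1,\,v,\,\pi+u\cdot_\ell v}.
$$

For a small $\eta>0$, impose

$$
x_{\ell,u}-\lambda(U_\ell x_{\ell+1})_u+\eta\,\mathbf 1\{\ell=0\}\,Z_{0,u,0}=0\qquad(0\le\ell<k), \tag{8}
$$

$$
z_{\ell,u,\pi}+\eta Z_{\ell,u,\pi}=0\qquad(1\le\ell<k), \tag{9}
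$$

$$
x_{k,v}+\eta z_{k,v,0}=1. \tag{10}
$$

Then $\|r\|_2=\sqrt n$. At $\eta=0$, the main block of $A$ is $I-\lambda U$, where $U$ is a nilpotent contraction. Its singular values lie strictly between $1-\lambda$ and $1+\lambda$, since equality would force $Ux=\pm x$ for some $x\ne0$. The remaining rows are distinct coordinate vectors. Hence (2) holds for small $\eta$.

*Growth.* Assign stage $\ell$ to (8) and (9), and stage $k$ to (10). An edge of stage $\ell$ joins agents in layers $\ell$ or $\ell+1$, and changes only block $\ell$ of the string (nothing, if $\ell=k$). Successive edges of a path have stages differing by at most one. A path of length at most $j$ from a given agent therefore stays in one of $j+1$ windows of $j$ consecutive stages. A window allows $j+1$ layers and at most $2g^j$ strings, with at most three agents for each layer and string. Thus $V(j)\le6(j+1)^2g^j$.

*Neighborhoods.* Map each auxiliary agent to the main agent with the same layer and string. This sends each edge to an edge between main agents, or to a point. So the auxiliary agents do not shorten distances between main agents.

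Fix $u\ne0$ and consider the $k$-hop neighborhood of $x_{0,u}$. It reaches layer $k$ only along paths that climb one layer at every step. These paths reach every $x_{k,v}$. They reach $z_{k,v,\pi}$ exactly when $\pi=u\cdot v$. Hence (10) is retained exactly for $v\in u^\perp$.

The retained rows do not depend on $\eta>0$, and they remain independent at $\eta=0$. The truncated and global solutions are therefore continuous as $\eta\to0$. We compute their limits, in which the auxiliary variables decouple.

*The truncated solution.* For $\xi\in\mathbb R^n$, minimize the sum of squares of the main variables in the neighborhood, subject to $x_k=\xi$ and the retained constraints (8). The minimum is a quadratic form $\xi^TQ\xi$. The choice $x_\ell=\lambda U_\ell x_{\ell+1}$ is feasible, so

$$
I\preceq Q\preceq(1-\lambda^2)^{-1}I .
$$

For a string $w$, transform layer $\ell$ as follows. Translate the first $m_\ell$ bits of each index $v$ by those of $w$, and multiply that coordinate by $(-1)^{\sum_{j>m_\ell}w_jv_j}$. A Hadamard transform exchanges translations and sign changes. Hence this signed permutation of the main agents permutes the constraints (8) up to sign.

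It also fixes every agent and constraint of layer $0$, up to sign. It therefore preserves the main agents in the neighborhood and the retained constraints (8). On layer $k$ it is translation by $w$. Thus $Q$ commutes with all translations, and the characters are eigenvectors of $Q$.

Let $\omega_0$ and $\omega_u$ be the eigenvalues for the constant vector $\mathbf 1$ and for $\chi(v)=(-1)^{u\cdot v}$. The vector

$$
\xi=\frac{\omega_u\mathbf 1+\omega_0\chi}{\omega_0+\omega_u}
$$

equals $1$ on $u^\perp$, and $Q\xi$ vanishes off $u^\perp$. It is therefore the last layer of the truncated solution. All constraints (8) along climbing paths are retained, so

$$
\hat x^{(k)}_{0,u}=\lambda^kn^{-1/2}\chi^T\xi=\lambda^k\sqrt n\,\frac{\omega_0}{\omega_0+\omega_u}>\frac{1-\lambda^2}2\,\lambda^k\sqrt n .
$$

The global solution has $x_k^*=\mathbf 1$, and hence $x_{0,u}^*=0$. There are $n-1>g^k/4$ choices of $u$. Summing over them gives

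$$
\|\hat x^{(k)}-x^*\|_2>\tfrac14(1-\lambda^2)(\lambda\sqrt g)^k\|r\|_2 .
$$

This strict inequality persists for small $\eta>0$. Undoing the scaling proves the claim. ∎

### F. Discussion

*Rounded messages.* Algorithm 1 does not rely on encoding data in real numbers. In normalized units, suppose each $d^k$ is computed with an error of Euclidean norm at most $\epsilon$, and all members of a constraint use the same value. Comparing Step 3 with (7) gives $\|t^k-B^*z_-^{k-1}\|_2\le\epsilon$ by induction. The two Lipschitz estimates in the proof of Lemma IV.2 then keep $z_+^k$ within $2\epsilon/(1-\lambda)$ of its exact value. So $y^k$ changes by at most $\epsilon+2\lambda\epsilon/(1-\lambda)=s\epsilon$. The output changes by at most $\kappa\epsilon$ in $\|\cdot\|_\mu$, uniformly in $k$.

*Redundant constraints.* If $\mathcal I=\emptyset$ and $b\in\operatorname{Im}A$, Theorem III.1 needs the first inequality of (2) only on $\operatorname{Im}A$. The vectors $t,y,w,v$ stay in that subspace, and $Q_\pm$ preserve it. The proof applies with $\operatorname{Im}A$ in place of $\mathbb R^M$.

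## V. Examples

We evaluate the guarantee in closed form for non-quadratic variants of two applications considered in [1].

### A. Economic Dispatch

Suppose generator $i$ delivers a share $A_{ci}\ge0$ of its output to load $c$, with $\sum_cA_{ci}\le1$ and $\sum_iA_{ci}\le\Gamma$. Supply must meet or exceed demand, and all costs are $\mu$-strongly convex. Each load has a dedicated reserve unit with share one and an $L$-smooth cost. The other generators may have capacity limits and kinks.

Then (2) holds with $\sigma_-^2=1/L$ and $\sigma_+^2=\Gamma/\mu$, so no eigenvalue computation is needed. For $\Gamma=5$ and $L/\mu=20$, we obtain $\lambda=9/11$. The bound gains a decimal digit every $11.5$ rounds, compared with $21.9$ rounds at the rate $1-1/\sqrt\kappa$.

### B. Rendezvous

Suppose agents with common moduli $\mu$ and $L<\infty$ must satisfy $x_i=x_j$ along the edges of a connected graph. Let $\nu_2$ and $\nu_N$ be the smallest positive and the largest eigenvalues of its Laplacian. By Section IV-F, we may take $\sigma_-^2=\nu_2/L$ and $\sigma_+^2=\nu_N/\mu$.

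Each agent then broadcasts one number per round, and Theorem III.1 gives the rate

$$
\frac{\sqrt{L\nu_N}-\sqrt{\mu\nu_2}}{\sqrt{L\nu_N}+\sqrt{\mu\nu_2}} .
$$

This is the heavy-ball rate for quadratic problems with these spectral bounds. It holds here from the first round for all such costs.

## VI. Conclusion

The locality parameter of Brown et al. determines the minimax error of local computation on $\mathcal P(\sigma_-,\sigma_+)$ exactly. The optimum is attained by an algorithm that exchanges only bids. Truncation has the same rate at each agent, but its Euclidean rate is worse by the square root of the network's growth rate.

Two questions remain. Algorithm 1 needs the bounds $\sigma_\pm$, whereas truncation needs them only to decide when to stop. We do not know whether short messages can attain the same rate without those bounds. We also do not know whether they can attain the rate given by the pointwise condition number when it is smaller than $\sigma_+^2/\sigma_-^2$.
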